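# An Annealing Approach to Analytic Dynamic Programs: Polylogarithmic Cost in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the cost of solving a discounted Bellman equation grows with the number of correct digits. States and decisions range over cubes of fixed dimensions $n$ and $m$, and the utility and transition density are analytic. No concavity is assumed, so the value function may have kinks and the optimal policy may jump. We give a deterministic algorithm that computes the $Q$-values to uniform error $\varepsilon$ in time $(\log 1/\varepsilon)^{O(nm)}$. Under the Exponential Time Hypothesis this exponent is optimal up to an absolute factor, although $(\log 1/\varepsilon)^{O(n+m)}$ evaluations of the utility and density suffice. We apply the result to an investment problem with lognormal shocks.

**Keywords:** Bellman Equation, $Q$-Values, Annealing, Computational Complexity, Curse of Dimensionality.

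## 1 Introduction

We develop a method for continuous dynamic programs with analytic primitives whose cost, in fixed dimension, is polynomial in the number of correct digits. Our starting point is Polson and Sorensen (2011). They combine annealing with sequential Monte Carlo (Halton, 1962) in pursuit of geometric convergence without discretization error. Their rate is measured per iteration, and the sample must grow as the error falls, so each new digit multiplies the work. We ask what rate is possible when all the work is counted.

Suppose the state and decision lie in cubes of dimensions $n$ and $m$, and the utility and transition density are analytic. We prove that $k$ binary digits of the $Q$-values can be computed, uniformly over states and decisions, in time $Ck^{O(nm)}$. The dependence on the discount factor is polynomial in its bit length. We also prove that, under the Exponential Time Hypothesis, the exponent must be of order $nm$. The *information* needed for $k$ digits consists of only $Ck^{O(n+m)}$ function values. Thus the two dimensions add in the cost of describing the problem and multiply in the cost of solving it.

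The established general bounds are powers of $1/\varepsilon$, which are exponential in $k$. Chow and Tsitsiklis (1989, 1991) show that deterministic methods cost $\varepsilon^{-(2n+m)}$ for Lipschitz primitives. For randomized methods and their limits, see Rust (1997), Bray (2022), Beck et al. (2023) and Belomestny and Schoenmakers (2024). These results assume less smoothness than ours.

Smoothness of the primitives is hard to exploit because the maximum destroys it. Polynomial methods (Bellman et al., 1963, Judd, 1998) must integrate a value function whose kinks lie on unknown hypersurfaces. Fast convergence is known when this difficulty is absent or one-dimensional. Braverman et al. (2012) obtain polylogarithmic cost for invariant measures of uncontrolled noisy systems. Kristensen et al. (2021) work with smoothed discrete choices, and Fang and Oosterlee (2009) locate the exercise point in scalar stopping problems. We know of no earlier polylogarithmic bound for the exact maximum over continuous decisions in several dimensions.

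Our method draws on four sources. We write Bellman's equation as a convex program, as in the linear programming approach (de Farias and Van Roy, 2003). We obtain cutting planes from a randomized policy modeled on slice sampling (Neal, 2003). We anneal the comparisons made by this policy with the rational functions of Newman (1964). Finally, we compute the resulting integrals by deformation from a Fermat polynomial, following Sertöz (2019) and using the reduction studied by Bostan et al. (2013). Lairez et al. (2019) compute the volume of a *fixed* semialgebraic set in time nearly linear in $k$. Our integrands change with $k$, so we include a proof of a bound that is uniform in their degrees and coefficients.

Section 2 constructs the algorithm. Section 3 proves the upper and lower bounds. Section 4 treats an investment problem, and Section 5 concludes.

## 2 Bellman Optimality via Annealing

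An agent in state $s\in[0,1]^n$ takes a decision $d\in[0,1]^m$, where $n,m\ge1$. The agent receives $u(s,d)$ and moves to a state with probability density $p(s'|s,d)$. The $Q$-values are the fixed point $Q^*$ of

$$HQ(s,d)=u(s,d)+\beta\int p(s'|s,d)\max_{d'}Q(s',d')\,ds',$$

and the value function is $V(s)=\max_dQ^*(s,d)$. A binary choice is included by letting one coordinate of $d$ be a mixing probability.

For an integer $R\ge1$, we say that the problem is *analytic of size $R$* if:

* $\beta\in(0,1)$ is a fraction with denominator at most $2^R$;
* $u$ and $p$ extend holomorphically, with modulus at most $2^R$, to all complex points whose coordinates are within $1/R$ of $[0,1]$.

An algorithm is given $R$, $\beta$ and $k\ge1$. It may request $u$ or $p$ at a rational point to any number of digits, and it pays for writing the request and reading the answer. Time is counted in bit operations. To *solve the problem to $k$ digits* is to output a polynomial $\hat Q$ with rational coefficients such that $\|\hat Q-Q^*\|_\infty\le2^{-k}$. Acting greedily with respect to $\hat Q$ then loses at most $2^{1-k}/(1-\beta)$.

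In Sections 2 and 3, $C$ denotes constants depending only on the dimensions. Constants hidden by $O(\cdot)$ in an exponent are absolute. The bit size of a rational polynomial bounds the lengths of its common denominator and its numerators.

### 2.1 Q-Values: Polynomial Approximation

Let $\eta_0=2^{-k-3R-4}$. In each variable, $u$ and $p$ are bounded by $2^R$ on the Bernstein ellipse with parameter $1+1/R$. Chebyshev interpolation of degree $e$ in that variable has error at most $4R\,2^R(1+1/R)^{-e}$ and operator norm $O(\log e)$ (Trefethen, 2013, Theorems 8.2 and 15.2). Interpolating in each variable in turn, with $e=CR(R+k)$, gives rational polynomials $\bar u,\bar p$ within $\eta_0$ of $u,p$. Cauchy's estimate allows the nodes to be rounded. This uses at most $C(R+k)^{4n+2m}$ evaluations, and no others will be made.

The polynomial

$$\tilde p=\frac{\bar p+1-\int\bar p\,ds'+2\eta_0}{1+2\eta_0}$$

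is a transition density with $\int|\tilde p-p|\,ds'\le6\eta_0$. By contraction, replacing $(u,p)$ with $(\bar u,\tilde p)$ changes $Q^*$ by at most $7\eta_02^{3R}\le2^{-k-1}$.

Until the end of Section 3.3 we therefore take $u$ and $p$ to be polynomials. An integer $L=C(R+k)^2$ bounds their total degrees and bit sizes, as well as $R$ and $k$. Let $\mathcal Q$ be the space of polynomials in $(s,d)$ of degree at most $L$. Then $H$ maps into $\mathcal Q$. In particular $Q^*\in\mathcal Q$, and its coefficients are at most $2^{CL}$ in modulus.

### 2.2 Q-Values: A Convex Program

For $Q\in\mathcal Q$ define

$$e(Q)=\frac{\max_{s,d}(HQ-Q)}{1-\beta},\qquad \Phi(Q)=\int Q\,ds\,dd+e(Q).$$

The function $\Phi$ is convex, and it is $2^{CL}$-Lipschitz in the coefficients of $Q$. The polynomial $Q^+=Q+e(Q)$ satisfies $HQ^+\le Q^+$. Monotonicity of $H$ gives $Q^+\ge Q^*$, and hence $\Phi(Q)-\Phi(Q^*)=\int(Q^+-Q^*)\ge0$.

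By Markov's inequality, a nonnegative member of $\mathcal Q$ stays above half its maximum within sup-distance $1/(4(n+m)L^2)$ of a maximizer. Therefore

$$\|Q+e(Q)-Q^*\|_\infty\le CL^{2(n+m)}\big(\Phi(Q)-\Phi(Q^*)\big).\tag{1}$$

For a randomized policy $\pi$, let $H_\pi$ be the operator obtained from $H$ by replacing the maximum with the expectation under $\pi(\cdot|s')$. It is affine and $H_\pi\le H$. On $\mathcal Q$ it is determined by the moments

$$M_{\alpha\gamma}=\int s^\alpha\,E_\pi(d^\gamma|s)\,ds,\qquad|\alpha|\le2L,\quad|\gamma|\le L.$$

A nearly greedy policy with computable moments will thus supply a cutting plane for $\Phi$.

### 2.3 Constructing the Randomized Policy

Fix $Q\in\mathcal Q$ and a rational $\eta\in(0,1)$. Put

$$\tilde Q=Q+\eta\sum_{i=1}^md_i^{L+1},\qquad\tilde V(s)=\max_d\tilde Q(s,d).$$

Call $d$ a *candidate* at $s$ if it is a critical point of $\tilde Q(s,\cdot)$ restricted to the open face of $[0,1]^m$ that contains $d$. Vertices are candidates, and so is every maximizer. The proof below shows that there are finitely many. Let $c(s,z)$ count the candidates with $\tilde Q>z$, and let $c_\gamma(s,z,w)$ count those that also have $d^\gamma>w$.

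The policy $\pi$ draws $z$ uniformly from $(\tilde V(s)-\eta,\tilde V(s))$ and then draws uniformly among the candidates with $\tilde Q>z$. It satisfies

$$H_\pi Q\ge HQ-(m+1)\eta,\tag{2}$$

and its moments are

$$M_{\alpha\gamma}=\frac1\eta\iiint s^\alpha\left[\mathbf 1\{c(s,z)>0,\ c(s,z+\eta)=0\}\,\frac{c_\gamma(s,z,w)}{c(s,z)}\right]ds\,dz\,dw.\tag{3}$$

Here $w\in[0,1]$, and the bracket is zero when its indicator is zero. In particular it vanishes for $|z|>\|Q\|_\infty+m+1$.

**Lemma 1.** There are at most $CL^m$ nonzero polynomials in $(s,z,w)$, of degree at most $CL^{m+2}$, whose signs determine the bracket in (3). If $Q$ and $\eta$ have bit size at most $\tau$, these polynomials can be computed in time $CL^{O(nm)}\tau^{O(1)}$. The bracket can be computed from their signs in time $CL^{O(m)}$.

*Proof.* Fix one of the $3^m$ faces. After division by $\eta(L+1)$, its critical point equations read

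$$d_i^L+(\text{terms of degree less than $L$ in $d$})=0,$$

one for each free coordinate. The leading monomials are pairwise coprime. So for every $s$, the quotient algebra has as a basis the monomials in the free coordinates with all exponents below $L$. Its dimension is at most $L^m$. Each reduction step lowers the degree in $d$ and raises the degree in $s$ by at most $L$.

We use Hermite's theorem (Pedersen et al., 1993): on such an algebra, the signature of the quadratic form $f\mapsto\operatorname{Tr}(gf^2)$ is the sum of $\operatorname{sgn}g$ over the distinct real solutions. Each count in (3) imposes at most $m+2$ conditions $g_i>0$, where $g_i$ is one of

$$d_i(1-d_i),\qquad\tilde Q-z,\qquad\tilde Q-z-\eta,\qquad d^\gamma-w.$$

Since $\mathbf 1\{g_i>0\}=(\operatorname{sgn}g_i+\operatorname{sgn}g_i^2)/2$, the count on this face is the average of the signatures for $g=\prod g_i^{e_i}$ with $e_i\in\{1,2\}$.

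These forms have symmetric matrices of order at most $L^m$, whose entries are polynomials in $(s,z,w)$ of degree at most $CL^2$. Descartes' rule is exact for polynomials with only real roots. Each signature is therefore determined by the signs of the coefficients of the characteristic polynomial. We take all such coefficients that are not identically zero. The reductions and determinants involve dense polynomials in the $n+2$ parameters of degree at most $CL^{m+2}$, which gives the stated time. ∎

### 2.4 Algorithm

Let $\mathcal K$ be a ball of radius $2^{CL}$ about the origin in coefficient space, large enough to contain the unit ball about $Q^*$. We run the central-cut ellipsoid method from $\mathcal K$. If the current center $Q^{(g)}$ lies outside $\mathcal K$, we make a cut that retains $\mathcal K$. Otherwise we proceed as follows.

1. Form the policy $\pi$ for $Q^{(g)}$ and compute its moments to within $\eta$. Let $\hat H$ be the resulting affine approximation to $H_\pi$.
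2. Find a rational point $(s_g,d_g)$ at which $\hat HQ^{(g)}-Q^{(g)}$ is within $\eta$ of its maximum.
3. Retain the half-space $\Phi_g(Q)\le\Phi_g(Q^{(g)})$, where
$$\Phi_g(Q)=\int Q+\frac{(\hat HQ-Q)(s_g,d_g)}{1-\beta}.$$

We stop if $\Phi_g$ is constant, or after the number of steps given in Section 3.3. For the index with the smallest $\Phi_g(Q^{(g)})$ we return

$$\hat Q=Q^{(g)}+\Phi_g(Q^{(g)})-\int Q^{(g)}.$$

It remains to carry out step 1 and to count the work.

## 3 Convergence Properties

We anneal twice. The first annealing turns (3) into the integral of a rational function. The second computes that integral by following a Boltzmann weight to an exponentially large inverse temperature.

### 3.1 Properties of the Annealing Function

For positive integers $I,K$, define

$$a(t)=\prod_{i=0}^I(t+2^{-i})^K,\qquad h(t)=\frac{a(t)^2}{a(t)^2+a(-t)^2}.$$

On the real line $0\le h\le1$ and $h(t)+h(-t)=1$, and the denominator is at least $a(0)^2$. If $2^{-I}\le t\le1$, every ratio $|2^{-i}-t|/(2^{-i}+t)$ is at most $1$, and one of them is at most $1/3$. Hence

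$$|h(t)-\mathbf 1\{t>0\}|\le9^{-K}\qquad\text{for }2^{-I}\le|t|\le1.\tag{4}$$

We also need to know that a polynomial is rarely small. Let $P\ne0$ have degree at most $\Delta$ in $r$ variables, and let $|P|_{\max}$ be the largest modulus of its coefficients. For $0<\xi\le1$,

$$\operatorname{vol}\{x\in[0,1]^r:|P(x)|<(\xi/4)^{r\Delta}|P|_{\max}\}\le2r\Delta\xi.\tag{5}$$

For $r=1$, write $P=b\prod(x-z_i)$, so that $|P|_{\max}\le2^\Delta|b|\prod\max(1,|z_i|)$. If $x\in[0,1]$ is at distance at least $\xi$ from every root, then $|x-z_i|\ge(\xi/2)\max(1,|z_i|)$, which proves (5). For $r>1$, expand $P$ in the last variable. Apply induction to the coefficient polynomial that contains the largest coefficient, and then apply the case $r=1$.

We use one standard algorithm. All sign vectors attained on $\mathbb R^r$ by $J$ polynomials of degree at most $\Delta\ge2$ and bit size $\tau$ can be listed in time $C(J\Delta)^{O(r)}\tau^{O(1)}$ (Basu et al., 2006, Chapter 13).

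Let $S_r=\{x\in\mathbb R^r:x_i\ge0,\ \sum x_i\le1\}$.

**Lemma 2.** Let $P_1,\dots,P_J$ be nonzero polynomials in $r$ variables, of degree at most $\Delta\ge2$ and bit size at most $\tau$. Let $\varphi$ assign to each attained sign vector a rational number in $[0,1]$, computable in time $\tau$, and let $|\alpha|\le\Delta$. In time $C(J\Delta k)^{O(r)}\tau^{O(1)}$ one can find integer polynomials $A,B$ of degree $C(J\Delta k)^{O(1)}$ such that $B\ge1$ on $S_r$ and

$$\left|\int_{S_r}\frac AB\,dx-\int_{[0,1]^r}x^\alpha\varphi(\operatorname{sgn}P_1,\dots,\operatorname{sgn}P_J)\,dx\right|\le2^{-k}.$$

*Proof.* Rescale the cube to $[0,1/r]^r\subset S_r$. Add the polynomials $1-rx_i$ to the list, and let $\varphi$ vanish unless they are all positive. The rescaling extracts the integer factor $r^{|\alpha|+r}$, which costs $C\Delta$ further digits. We keep writing $J$ and $k$ for the enlarged values.

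Divide each $P_j$ by the sum of the moduli of its coefficients. Then $|P_j|\le1$ on $S_r$ and $|P_j|_{\max}\ge(\Delta+1)^{-r}$. By (5), with $I=C\Delta\lceil k+\log(J\Delta)\rceil$, all the $|P_j|$ are at least $2^{-I}$ outside a set of volume $2^{-k-1}$. Take the least $K$ with $J9^{-K}\le2^{-k-1}$, and set

$$\chi(x)=\sum_\sigma\varphi(\sigma)\prod_jh(\sigma_jP_j(x)),$$

where $\sigma$ runs over the attained vectors in $\{\pm1\}^J$.

Extend $\varphi$ by zero to the other vectors. Then $\chi$ is the mean of $\varphi$ when the signs are drawn independently, the $j$th being positive with probability $h(P_j(x))$. So $0\le\chi\le1$, and by (4) its error is at most $2^{-k-1}$ outside the exceptional set. All terms share the denominator $\prod_j\big(a(P_j)^2+a(-P_j)^2\big)\ge a(0)^{2J}$, whose degree is at most $2J\Delta K(I+1)$. Multiplying the numerator and denominator by a suitable integer gives $A$ and $B$. ∎

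The degree in Lemma 2 does not depend on $\tau$. This matters because the centers produced by the ellipsoid method have long coefficients.

### 3.2 Properties of the Annealing Path

**Proposition 3.** Let $A,B$ be integer polynomials in $r$ variables, of degree at most $\Delta\ge2$ and bit size at most $\tau$, with $B\ge1$ on $S_r$. Then $\int_{S_r}A/B$ can be computed to within $2^{-k}$ in time $C(\Delta^r\tau k)^{O(1)}$.

The proof occupies this subsection. We write $W$ for any positive bound of the form $C(\Delta^r\tau)^{O(1)}$, which may change from line to line.

**Boltzmann moments.** Put $\nu=2r+2$ and $D=2\Delta+\nu$. If $x$ is uniform on the unit sphere $\mathbb S\subset\mathbb R^\nu$, then $(x_{2i-1}^2+x_{2i}^2)_{i\le r}$ is uniform on $S_r$. Substitute these expressions in $A$ and $B$, and homogenize with powers of $\sum x_i^2$. This gives forms $\bar A,\bar B$ of degrees $D-\nu$ and $D$, with $\bar B\ge1$ on $\mathbb S$ and

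$$\int_{S_r}\frac AB=\frac1{2\pi^{r+1}}\int_{\mathbb S}\frac{\bar A}{\bar B}.$$

Both forms are *even*, by which we mean even in each variable.

Define the energy $E_\lambda=\sum_ix_i^D+\lambda\bar B$. For $\operatorname{Re}\lambda\ge0$ and a form $f$ of degree $jD-\nu$, polar coordinates give

$$\langle f\rangle_\lambda:=\int_{\mathbb R^\nu}fe^{-E_\lambda}\,dx=\frac{(j-1)!}{D}\int_{\mathbb S}\frac f{E_\lambda^j}.$$

In particular, for $\lambda\ne0$,

$$\left|D\lambda\langle\bar A\rangle_\lambda-\int_{\mathbb S}\bar A/\bar B\right|\le2^W/|\lambda|.\tag{6}$$

Integration by parts and differentiation give

$$\langle f\,\partial_iE_\lambda\rangle_\lambda=\langle\partial_if\rangle_\lambda,\qquad\frac d{d\lambda}\langle f\rangle_\lambda=-\langle\bar Bf\rangle_\lambda.\tag{7}$$

**A closed system.** Consider the even monomials of degrees $jD-\nu$ for $1\le j\le\nu$. Their number is $N\le W$. Let $\mathcal B$ consist of those whose exponents are all at most $D-2$. It contains every such monomial with $j=1$ and none with $j=\nu$.

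Define a linear map $T_j(\lambda)$ on the even forms of degree $jD-\nu$. It fixes the monomials in $\mathcal B$. It sends any other monomial $x^\alpha$ to

$$x^\alpha x_i^{1-D}\,\partial_iE_\lambda/D,$$

where $i$ is the first index with $\alpha_i\ge D$. This map is affine in $\lambda$ and is the identity at $\lambda=0$. Let $\delta=\prod_j\det T_j$, and let $\Sigma$ be its set of complex zeros. Then $\delta(0)=1$ and $\deg\delta\le N$, and every zero has modulus at least $2^{-W}$.

For $\lambda\notin\Sigma$, an even form of degree $jD-\nu$ is a combination of the images $T_jx^\alpha$. By (7), each image with $x^\alpha\notin\mathcal B$ may be replaced by $D^{-1}(\alpha_i-D+1)x^\alpha x_i^{-D}$, which lowers $j$ by one. Repeating this reduces the form to a combination of $\mathcal B$. We apply the reduction to $\bar Bx^\alpha$ and find that $y=(\langle x^\alpha\rangle_\lambda)_{x^\alpha\in\mathcal B}$ satisfies

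$$y'=M(\lambda)y,\qquad y_\alpha(0)=\prod_i\frac2D\,\Gamma\!\left(\frac{\alpha_i+1}D\right).\tag{8}$$

By Cramer's rule, $\delta M$ is a polynomial matrix of degree and bit size at most $W$, computable in time $W$. The moment $\langle\bar A\rangle_\lambda$ is an integer combination of the entries of $y$.

**Stability.** The entries of $M$ can be as large as $2^W$, so Gronwall's inequality gives only a doubly exponential bound on the growth of errors. To improve it we use two published results. Let $X_\lambda=\{E_\lambda=0\}\subset\mathbb{CP}^{\nu-1}$, let $U_\lambda$ be its complement, and let $\Omega$ be the contraction of $dx_1\wedge\dots\wedge dx_\nu$ with $\sum x_i\partial_i$.

**(G)** Suppose $X_\lambda$ is smooth. The classes of the forms $(j-1)!\,f\Omega/E_\lambda^j$, with $\deg f=jD-\nu$, obey the identities (7), where the derivative is the Gauss–Manin connection. Those with $j\le\nu-1$ span $H^{\nu-1}(U_\lambda,\mathbb C)$. The residue identifies this space with the primitive part of $H^{\nu-2}(X_\lambda,\mathbb C)$. These spaces form a polarized variation of Hodge structure. Its Hodge norm $\|\cdot\|_\lambda$ is the $L^2$ norm of the harmonic representative for the Fubini–Study metric on $X_\lambda$. See Griffiths (1969) and Voisin (2002–03).

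**(S)** For a polarized variation of Hodge structure of rank $q$ on the punctured unit disc, the Higgs field $\theta$ satisfies

$$|\theta_{\partial/\partial t}|\le\frac{\frac12\binom{q+1}3^{1/2}}{|t|\,\big|\log|t|\big|}.$$

This estimate is due to Simpson (1990). The constant is from Sabbah and Schnell (2022, §16).

A flat section $v$ satisfies $\partial\|v\|^2=-2(\theta v,v)$. Apply (S) on a disc of radius $\operatorname{dist}(\lambda,\Sigma)/2$, placed so that $\lambda$ has relative radius $1/e$. For a variation of rank at most $N$ on $\mathbb C\setminus\Sigma$, and nonzero flat $v$, we obtain

$$\big|\nabla\log\|v\|_\lambda\big|\le CN^{3/2}/\operatorname{dist}(\lambda,\Sigma).\tag{9}$$

Fix $\ell\ge1$. Call $\lambda$ *admissible* if $|\lambda|\le2^\ell$ and $|1-\lambda/z|\ge1/(12N)$ for all $z\in\Sigma$.

**Lemma 4.** Suppose every point of the disc $|\lambda-\lambda_*|\le\rho$ is admissible. The solution of $Y'=MY$ with $Y(\lambda_*)=\mathrm{Id}$ has norm at most $2^{W\ell}$ on the disc $|\lambda-\lambda_*|\le\rho/2$.

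*Proof.* Let $\omega_\alpha$ be the class attached by (G) to $x^\alpha\in\mathcal B$. We compare the Hodge norm with the coordinate norm in these classes.

*Step 1: Smoothness.* Let $\lambda\notin\Sigma$, and let $\mu$ be the minimum of $|\nabla E_\lambda|$ on the unit sphere of $\mathbb C^\nu$. Inverting $T_\nu$ writes each $x_i^{\nu D-\nu}$ as a polynomial combination of the partial derivatives of $E_\lambda$. The coefficients are at most $2^W(1+|\lambda|)^W/|\delta(\lambda)|$. Every unit vector has a coordinate of modulus at least $\nu^{-1/2}$, so

$$\mu\ge2^{-W}(1+|\lambda|)^{-W}|\delta(\lambda)|.$$

In particular $X_\lambda$ is smooth.

Let $\mathcal H_\lambda\subset H^{\nu-1}(U_\lambda)$ be the subspace on which each reflection $x_i\mapsto-x_i$ acts as $-1$. The reflections preserve the family, so $\mathcal H$ is itself a polarized variation of Hodge structure. They change the sign of $\Omega$, so $\mathcal H_\lambda$ is spanned by the classes of even forms $f$. By the reduction above, it is spanned by the $\omega_\alpha$.

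*Step 2: An upper bound.* Let $\Lambda\le2^W(1+|\lambda|)$ bound the first and second derivatives of $E_\lambda$ on the ball of radius $2$. For a unit vector $x$ with $E_\lambda(x)=0$, put $v(x)=\overline{\nabla E_\lambda(x)}/|\nabla E_\lambda(x)|$. Taylor's formula gives

$$|E_\lambda(x+wv(x))|\ge\mu|w|/2\qquad\text{for }|w|\le\mu/\Lambda.$$

Thus the circles $x+wv(x)$ with $|w|=\mu/\Lambda$ define a map from the normal circle bundle of $X_\lambda$ into $U_\lambda$. This map is homotopic in $U_\lambda$ to a thin tube about $X_\lambda$. Its derivative is bounded by $C$, because $|dv|\le\Lambda/\mu$.

Integrating $\omega_\alpha$ over these circles and dividing by $2\pi i$ gives a smooth representative of its residue. On the circles $|E_\lambda|\ge\mu^2/(2\Lambda)$, so this representative is pointwise at most $2^W\max(1,2\Lambda/\mu^2)^\nu$. The volume of $X_\lambda$ is $CD$, and harmonic representatives minimize the $L^2$ norm. Hence

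$$\|\omega_\alpha\|_\lambda\le2^W(1+|\lambda|)^W|\delta(\lambda)|^{-2\nu}.\tag{10}$$

*Step 3: A lower bound at $\lambda=0$.* Since $\nu$ is even, $Z=\mathbb{RP}^{\nu-1}$ is orientable. Since $\Gamma\ge1$ on $(0,1]$,

$$\left|\int_Z\omega_\alpha\right|=\frac D2\,y_\alpha(0)\ge D^{-\nu}.$$

On real unit vectors $E_0\ge\nu^{1-D/2}$, so $Z$ is at distance at least $2^{-W}$ from $X_0$. It therefore has a Thom form $\xi$, supported away from $X_0$, with $\|\xi\|_\infty\le2^W$.

The odd cohomology of $\mathbb{CP}^{\nu-1}$ vanishes. So $\xi=d\zeta$ with $\zeta=d^*\mathcal G\xi$, where $\mathcal G$ is the Green operator. The kernel of $d^*\mathcal G$ is integrable, which gives $\|\zeta\|_\infty\le C\|\xi\|_\infty$. The form $\zeta$ is closed near $X_0$, and Stokes' theorem outside a thin tube gives

$$\left|\int_Z\omega_\alpha\right|=\left|\int_{U_0}\omega_\alpha\wedge d\zeta\right|=2\pi\left|\int_{X_0}\operatorname{Res}\omega_\alpha\wedge\zeta\right|\le2^W\|\omega_\alpha\|_0.$$

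Thus $\|\omega_\alpha\|_0\ge2^{-W}$.

Multiplying the coordinates by $D$th roots of unity acts on $X_0$ by isometries, and the $\omega_\alpha$ transform by distinct characters. They are therefore orthogonal at $0$ and form a basis of $\mathcal H_0$. The rank of $\mathcal H$ is constant, so they form a basis for every $\lambda\notin\Sigma$.

*Step 4: A lower bound at admissible points.* Let $G(\lambda)$ be the Gram matrix of this basis in the Hodge metric. That metric differs from the flat Hermitian polarization by an operator with eigenvalues $\pm1$. So $\det G$ is the modulus of the Gram determinant of the polarization, and locally it is a constant times $|\det Y|^2$. It follows that

$$\psi=\log\det G+4\nu|\mathcal B|\log|\delta|$$

is harmonic off $\Sigma$. By (10) and Hadamard's inequality, $\psi\le W+W\log(1+|\lambda|)$.

By Bôcher's theorem, $\psi$ has at each $z\in\Sigma$ a singularity $b_z\log|\lambda-z|$ with $b_z\ge0$. Subtracting these leaves an entire harmonic function with a logarithmic upper bound, which must be constant. Therefore

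$$\psi(\lambda)=\psi(0)+\sum_{z\in\Sigma}b_z\log|1-\lambda/z|,\qquad\sum_zb_z\le W.$$

Step 3 gives $\psi(0)\ge-W$. At admissible points we thus have $\psi\ge-W$ and $2^{-W}\le|\delta|\le2^{W\ell}$, so $\det G\ge2^{-W\ell}$. By (10) the trace of $G$ is at most $2^{W\ell}$ there. All eigenvalues of $G$ therefore lie between $2^{-W\ell}$ and $2^{W\ell}$.

*Step 5: Conclusion.* Write $\omega$ for the column of the classes $\omega_\alpha$. For a row vector $b$, flat transport carries $b\,\omega(\lambda)$ to $b\,Y(\lambda)\omega(\lambda_*)$. By (9), this changes the Hodge norm by a factor of at most $2^W$ when $|\lambda-\lambda_*|\le\rho/2$. Step 4 at both points gives $|bY(\lambda)|\le2^{W\ell}|b|$. ∎

*Proof of Proposition 3.* The $N+1$ rays from $0$ through the points $1+ij/N$, $0\le j\le N$, are separated by angles of at least $1/(2N)$. One of them makes an angle of at least $1/(4N)$ with every point of $\Sigma$. Approximating the roots of $\delta$ takes time $W$ (Pan, 2002). We can therefore find one of these rays for which all the angles are at least $1/(5N)$.

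On this ray, $|\lambda-z|\ge\max(|\lambda|,|z|)/(6N)$ for all $z\in\Sigma$. The disc about $\lambda$ of radius $|\lambda|/(12N)$ is then admissible whenever $|\lambda|\le2^{\ell-1}$. A disc of radius $2^{-W}$ about $0$ is also admissible.

Take $\ell=k+W$. Start at $\lambda^{(0)}=0$. Move to a rational point $\lambda^{(1)}$ on the ray whose modulus is between one eighth and one quarter of the radius of that last disc. Then follow the schedule

$$\lambda^{(g+1)}=\Big(1+\frac1{48N}\Big)\lambda^{(g)}$$

until $|\lambda^{(g)}|\ge2^{\ell-2}$. There are at most $W\ell$ steps, each within a quarter of the radius of an admissible disc.

By Lemma 4 and Cauchy's estimate, the transition matrix of each step has norm at most $2^{W\ell}$. Its Taylor polynomial of order $K$ has error at most $2^{W\ell-K}$. Taking $K=W\ell^2$, with $W$ large enough, makes the error in the product of all these matrices at most $2^{-3\ell}$.

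The Taylor coefficients are computed exactly from $Y^{(i)}=M_iY$, where $M_0=\mathrm{Id}$ and $M_{i+1}=M_i'+M_iM$. The polynomial matrix $\delta^iM_i$ has degree and bit size polynomial in $i$ and $W$. The constant $\pi$ and the values of $\Gamma$ in (8) can be computed in polynomial time. Equation (6) now gives the integral. ∎

### 3.3 Convergence

**Theorem 1.** There is an absolute constant $c_1$ with the following property. For all $n,m\ge1$ there is a deterministic algorithm that solves every analytic problem of size $R$ to $k$ digits in time

$$C_{n,m}\,(R+k)^{c_1nm}.$$

It evaluates $u$ and $p$ at no more than $C_{n,m}(R+k)^{4n+2m}$ points.

*Proof.* By Section 2.1, it suffices to solve the polynomial problem to within $2^{-k-1}$.

*Accuracy.* On $\mathcal K$, the operators $\hat H$ and $H_\pi$ differ by at most $2^{CL}\eta$. Combining this with $H_\pi\le H$, inequality (2) and the choice of $(s_g,d_g)$ gives

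$$\Phi_g\le\Phi+\epsilon\ \text{ on }\mathcal K,\qquad\Phi_g(Q^{(g)})\ge\Phi(Q^{(g)})-\epsilon,\tag{11}$$

where $\epsilon=2^{CL}\eta$.

There is a ball in $\mathcal K$ about $Q^*$, of radius $2^{-CL}\epsilon$, on which $\Phi\le\Phi(Q^*)+\epsilon$. Run the ellipsoid method until its volume is smaller than that of this ball. The number of steps and the bit sizes of the centers are polynomial in $\dim\mathcal Q$, $CL$ and $\log(1/\epsilon)$ (Grötschel et al., 1988, Section 3.2).

Some point $Q'$ of the small ball must have been cut off in step 3, unless we stopped at a constant $\Phi_g$. In either case, for some $g$ and some $Q'$ in the small ball,

$$\Phi_g(Q^{(g)})\le\Phi_g(Q')\le\Phi(Q^*)+2\epsilon.$$

By (11), the selected center has $\Phi(Q^{(g)})\le\Phi(Q^*)+3\epsilon$, and the output is within $\epsilon$ of $Q^{(g)}+e(Q^{(g)})$. By (1), its error is at most $CL^{2(n+m)}\epsilon$. This is below $2^{-k-1}$ for $\eta=2^{-C'L}$, where $C'$ depends only on $n$ and $m$.

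*Time.* There are $CL^{O(n+m)}$ steps, each with $CL^{O(n+m)}$ moments, and the centers have bit size $CL^{O(n+m)}$. After rescaling $z$, each moment (3) is an integral over a cube of dimension $r=n+2$, needed to $CL$ digits.

Lemmas 1 and 2 replace it with a rational integral of degree $CL^{O(m)}$ and bit size $CL^{O(nm)}$. Proposition 3 evaluates this integral in time $CL^{O(nm)}$.

Step 2 is done by bisection, first on the value and then on the coordinates. It takes $CL$ calls to the sign-listing algorithm in $n+m$ variables, each costing $CL^{O(n+m)}$. Since $n+m\le2nm$ and $L=C(R+k)^2$, the theorem follows. ∎

A discount factor $\beta=1-2^{-R}$ is allowed, so the effective horizon can be exponentially long in $R$.

### 3.4 Optimality of the Exponent

The Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001) asserts that, for some $\delta_0>0$, no algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta_0v})$. Its randomized version asserts the same for algorithms with error probability at most $1/3$. Our reduction uses one coordinate for each block of variables, in the style of hardness proofs for geometric covering problems such as Chan (2010).

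**Theorem 2.** Assume ETH. There is a constant $c_0>0$ such that, for all $n,m\ge1$, no deterministic algorithm solves every analytic problem of size $1$ to $k$ digits in time $O(k^{c_0nm})$. For all sufficiently large $n$, and every $m$, the same bound holds for computing the single number $Q^*(0,0)$. Under randomized ETH, both statements hold for Monte Carlo algorithms that succeed with probability at least $2/3$.

*Proof.* Take $p=1$ and $\beta=1/2$, so that

$$Q^*=u+\int\max_du(s,d)\,ds.$$

*Encoding a menu.* Let $t_1,\dots,t_M$ be the $M$ Chebyshev nodes of the first kind in $[0,1]$. The Hermite–Fejér polynomials $w_1,\dots,w_M$ have degree less than $2M$, are nonnegative on $[0,1]$, sum to one, and satisfy $w_i(t_j)=\mathbf 1\{i=j\}$ (Fejér, 1916).

Consider a menu of at most $M^m$ quadratic polynomials $f(s)$ with $|f|\le3$ on the cube. Index them, with repetitions, by $j\in\{1,\dots,M\}^m$, and set

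$$u(s,d)=\kappa\sum_jf_j(s)\prod_{i=1}^mw_{j_i}(d_i),\qquad\kappa=8^{-2M(n+m)-1}.$$

Then $\max_du=\kappa\max_jf_j$. By Bernstein's inequality, a univariate polynomial of degree $e$ grows by a factor of at most $6^e$ within distance $1$ of $[0,1]$. Applying this in each variable shows that the problem has size $1$.

*Encoding a formula.* Let $n\ge3$, and take a 3-SAT formula on $v$ variables with at least one nontrivial clause. After padding, split the variables into $n$ blocks, each with $N=2^{\lceil v/n\rceil}$ assignments. Identify the assignments of a block with the points $(a-\frac12)/N$, $1\le a\le N$.

Take each set $T$ of three blocks, and each assignment $(a_i)_{i\in T}$ that falsifies a clause lying within those blocks. Put in the menu the function

$$f(s)=-\sum_{i\in T}(s_i-a_i)^2.$$

There are at most $n^3N^3$ such functions. Let $F$ be their maximum.

If the formula is unsatisfiable, round $s$ to the nearest assignment. That assignment falsifies a clause, so $F(s)\ge-3/(4N^2)$ everywhere.

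If $a^*$ satisfies the formula, every function in the menu has a coordinate with $a_i\ne a_i^*$. For $\|s-a^*\|_\infty\le1/(16N)$ we then have

$$F(s)\le-\Big(\frac{15}{16N}\Big)^2\le-\frac7{8N^2}.$$

Now add the constant $-3/(4N^2)$ to the menu. In the first case $\int F$ does not change. In the second it rises by at least $(8N)^{-n}/(8N^2)$.

*Counting the time.* Take $M=\lceil(n^3N^3+1)^{1/m}\rceil$. Satisfiability is decided by computing $Q^*(0,0)-u(0,0)$ for the two menus to

$$k=C(M+v)\le C\,2^{3v/(nm)}$$

digits. An algorithm with the excluded running time would take $T=O(2^{3c_0v})$ steps. Each of its requests for $u$ can be answered in time $C(NT)^{O(1)}$. This decides 3-SAT in time

$$C\,2^{O(c_0+1/n)v}.$$

ETH fails if $c_0$ is small enough and $n\ge n_0$, where $c_0$ and $n_0$ depend only on $\delta_0$. For Monte Carlo algorithms, take the median of a fixed number of runs.

*Small $n$.* Let $n<n_0$. Use constant menus $f_j\in\{0,1\}$ with one entry fixed at $1$. These give $2^{M^m-1}$ functions $Q^*=u+\kappa$ at mutual distance $\kappa$. With $k=\log_2(4/\kappa)\le CM$ they need distinct outputs. So some instance requires an output of length $\Omega(k^m)$, even with randomization. Taking $c_0\le1/n_0$ completes the proof. ∎

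## 4 Application: Stochastic Investment Problem

We adapt the example of Polson and Sorensen (2011). The state $s=(x,y)$ consists of log wealth and log labor income. The agent saves a fraction $q\in[q_0,1-q_0]$ of resources and consumes $c=(1-q)(e^x+e^y)$. Utility is $c^{1-\gamma}/(1-\gamma)$, or $\log c$ when $\gamma=1$. A share $a\in[a_0,1]$ of savings is held in the risky asset and rebalanced continuously within the period. Thus

$$x'=\log q+\log(e^x+e^y)+\mu(a)+a\sigma_e\xi_1,\qquad y'=y+\mu_l+\sigma_l\xi_2,$$

where $\xi_1,\xi_2$ are independent standard normals and

$$\mu(a)=r_f+a(\mu_e+\sigma_e^2/2-r_f)-a^2\sigma_e^2/2.$$

All parameters are fixed rationals with $0<q_0<1/2$, $0<a_0\le1$ and $\sigma_e,\sigma_l>0$. Constants in this section may depend on them. The choice $a_0=1$ gives the model with a risky asset only.

### 4.1 Case I: Bounded State Space

Restrict the state to $[-B,B]^2$, for an integer $B\ge1$, by conditioning each transition on this box. Consider a thin complex neighborhood of the real domain, with width independent of $B$. There the utility is holomorphic and at most $e^{O(B)}$ in modulus. The normal density, and the mass it gives to the box, are holomorphic and bounded uniformly in $B$.

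At real points the mean of $s'$ is within a bounded distance of the box, so that mass is bounded below. By Cauchy's estimate it stays bounded away from zero on a smaller neighborhood of fixed width. After rescaling to unit cubes, the problem is analytic of size $R=O(B)$.

The primitives can be evaluated in polynomial time. For every $\gamma$, Theorem 1 therefore gives $k$ digits in time polynomial in $B+k$.

### 4.2 Case II: Unbounded State Space

Polson and Sorensen report that truncating the state space distorts their solution. For logarithmic utility, the polynomial dependence on $B$ lets us remove the truncation.

Write $|s|=\max(|x|,|y|)$. Then $|s'|\le|s|+Z$, where $Z=C(1+|\xi_1|+|\xi_2|)$. Choose $t>0$ so that $\rho=Ee^{2tZ}<1/\beta$. For $b\in\{t,2t\}$ and every decision,

$$Ee^{b|s'|}\le\rho e^{b|s|}.$$

The same holds for the conditioned expectation $E_B$, because conditioning on $|s'|\le B$ can only lower the left side.

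Since $|u|\le|s|+C$, the untruncated value function satisfies $|V|\le Ce^{t|s|}$. Hence

$$|EV(s')-E_BV(s')|\le CE\big(e^{t|s'|};\,|s'|>B\big)\le Ce^{-tB}e^{2t|s|}.$$

Let $V_B$ be the truncated value function, and let $\epsilon_B$ be the supremum of $|V-V_B|e^{-2t|s|}$ over the box. Subtracting the two Bellman equations gives

$$\epsilon_B\le\beta\rho\,\epsilon_B+Ce^{-tB}.$$

It suffices to take $B=O(k)$. On any fixed bounded set of states, the untruncated value function can thus be computed to $k$ digits in time polynomial in $k$.

## 5 Conclusion

For dynamic programs with analytic primitives in fixed dimension, kinks in the value function do not prevent a cost that is polynomial in the number of digits. The exponent is $O(nm)$, and under ETH it cannot be improved by more than an absolute factor. Under randomized ETH, simulation cannot improve it either.

These are statements about complexity. We have not estimated the constants $C_{n,m}$, and we make no claim that the algorithm is competitive at ordinary precision. Two questions remain. The first is whether concavity in the decision lowers the exponent to $O(n+m)$. The second is what can be done when some state variables move without noise, so that no analytic transition density exists.

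## References

Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Beck, C., Jentzen, A., Kleinberg, K. and Kruse, T. (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

Bellman, R., Kalaba, R. and Kotkin, B. (1963). Polynomial approximation: a new computational technique in dynamic programming. *Mathematics of Computation*, 17, 155–161.

Belomestny, D. and Schoenmakers, J. (2024). Weighted mesh algorithms for general Markov decision processes: convergence and tractability. arXiv:2407.00388.

Bostan, A., Lairez, P. and Salvy, B. (2013). Creative telescoping for rational functions using the Griffiths–Dwork method. *Proc. ISSAC*, 93–100.

Braverman, M., Grigo, A. and Rojas, C. (2012). Noise vs computational intractability in dynamics. *Proc. ITCS*. arXiv:1201.0488.

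Bray, R.L. (2022). A comment on "Using randomization to break the curse of dimensionality". *Econometrica*, 90, 1915–1929.

Chan, T.M. (2010). A (slightly) faster algorithm for Klee's measure problem. *Computational Geometry*, 43, 243–250.

Chow, C.-S. and Tsitsiklis, J.N. (1989). The complexity of dynamic programming. *Journal of Complexity*, 5, 466–488.

Chow, C.-S. and Tsitsiklis, J.N. (1991). An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Transactions on Automatic Control*, 36, 898–914.

de Farias, D.P. and Van Roy, B. (2003). The linear programming approach to approximate dynamic programming. *Operations Research*, 51, 850–865.

Fang, F. and Oosterlee, C.W. (2009). Pricing early-exercise and discrete barrier options by Fourier-cosine series expansions. *Numerische Mathematik*, 114, 27–62.

Fejér, L. (1916). Über Interpolation. *Göttinger Nachrichten*, 66–91.

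Griffiths, P.A. (1969). On the periods of certain rational integrals I, II. *Annals of Mathematics*, 90, 460–541.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Halton, J.H. (1962). Sequential Monte Carlo. *Proc. Cambridge Philosophical Society*, 58, 57–78.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 367–375.

Judd, K. (1998). *Numerical Methods in Economics*. MIT Press.

Kristensen, D., Mogensen, P.K., Moon, J.M. and Schjerning, B. (2021). Solving dynamic discrete choice models using smoothing and sieve methods. *Journal of Econometrics*, 223, 328–360.

Lairez, P., Mezzarobba, M. and Safey El Din, M. (2019). Computing the volume of compact semi-algebraic sets. *Proc. ISSAC*. arXiv:1904.11705.

Neal, R.M. (2003). Slice sampling. *Annals of Statistics*, 31, 705–767.

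Newman, D.J. (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 11–14.

Pan, V.Y. (2002). Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. *Journal of Symbolic Computation*, 33, 701–733.

Pedersen, P., Roy, M.-F. and Szpirglas, A. (1993). Counting real zeros in the multivariate case. In *Computational Algebraic Geometry*, 203–224. Birkhäuser.

Polson, N.G. and Sorensen, M. (2011). A simulation-based approach to stochastic dynamic programming. *Applied Stochastic Models in Business and Industry*, 27, 151–163.

Rust, J. (1997). Using randomization to break the curse of dimensionality. *Econometrica*, 65, 487–516.

Sabbah, C. and Schnell, C. (2022). Degenerating complex variations of Hodge structure in dimension one. arXiv:2206.08166.

Sertöz, E.C. (2019). Computing periods of hypersurfaces. *Mathematics of Computation*, 88, 2987–3022.

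Simpson, C.T. (1990). Harmonic bundles on noncompact curves. *Journal of the American Mathematical Society*, 3, 713–770.

Trefethen, L.N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Voisin, C. (2002–03). *Hodge Theory and Complex Algebraic Geometry I, II*. Cambridge University Press.
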